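# Reading the Target: Tight Trade-offs Between Verification Cost and Acceptance Length for i.i.d. Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft block verification lengthens the accepted block in speculative decoding, but it consults many next-token distributions of the target. With $K$ i.i.d. drafts of length $L$, SpecTr-GBV takes up to $KL+1$ of these vocabulary-sized *rows* as input. We determine how far this number can be lowered in one iteration of lossless verification. Over arbitrary models, with an expected number $Q\in[8L,KL]$ of adaptive reads, the largest fraction of the SpecTr-GBV block-efficiency benchmark that can be guaranteed is $\Theta(\sqrt{Q/(KL)}+1/L)$. We then consider random targets with independent rows of known law and positive limiting entropy and divergence rates. As $K\to\infty$, with $L$ a large enough multiple of $\log K$, we find the exact first-order optimum for every budget $K^b$ and every number of read batches. If the draft model is the mean target and reads are fully adaptive, the optimum is $\min\{1/D,\,1/(H+D)+b/D\}\log K$, where $H$ is the entropy rate and $D$ is the KL rate. The impossibility results allow arbitrary couplings and arbitrary distribution modification.

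## 1 Introduction

Speculative decoding lets a small model propose tokens that a large model then verifies, without changing the law of the output (Leviathan et al., 2023; Chen et al., 2023). **SpecTr** (Sun et al., 2023) verifies $K$ i.i.d. drafts one position at a time, so it needs target rows only along the accepted path. **Greedy block verification (GBV)** (Sun et al., 2025) looks ahead along a single draft. Each uses at most $L+1$ rows.

**SpecTr-GBV** (Lin et al., 2026) looks ahead along all $K$ drafts. Its authors derive an expression $\mathrm{Bound}(K)$ for the acceptance length. They also stress that one selection step costs $O(|\Omega|)$ over a vocabulary $\Omega$, against $O(|\Omega|\log K)$ for SpecTr. However, there can be $KL$ such steps, each on its own row. Even when the hidden states are available, a row costs an output projection and a pass over the vocabulary.

This leads to our question: **how much of the multi-draft acceptance length can be kept while reading fewer rows?** Our contributions are the following.

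- **A square-root law.** For $8L\le Q\le KL$, we construct instances, on a vocabulary of size $K^3$, on which $Q$ expected reads give only an $O(\sqrt{Q/(KL)}+1/L)$ fraction of $1+\mathrm{Bound}(K)$. An adaptive verifier with distribution modification matches this on every instance, up to a universal constant.
- **An exact trade-off.** For targets with independent rows (Assumption 4.2), we compute the leading term of the optimal acceptance length as $K\to\infty$, for every read exponent and every number of batches. The matching verifier needs no distribution modification.
- **The cost of looking ahead.** Under the same assumption, no verifier with $K^{o(1)}$ reads beats the first-order rate of token-by-token verification. If the draft model is the mean target, reaching $\mathrm{Bound}(K)$ to first order has read exponent $1$ with one batch, and $H/(H+D)$ with full adaptivity.

## 2 Related Work

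Thomas et al. (2026) describe optimal multi-path verification without distribution modification by a linear program. They show that it amounts to selecting one draft and verifying it against its skewed law. Weng et al. (2026) treat draft trees by conditional optimal transport. Kobus and Gündüz (2025) relate the logarithmic growth of the acceptance length to channel simulation.

The closest result is due to Pan (2026). With fresh target rows, Pan shows that token-by-token verifiers of sampled drafts are limited to the cross-entropy rate $\log K/(H+D)$, and that no lossless verifier exceeds the KL rate $\log K/D$. The first bound excludes verifiers that read ahead. We extend it to every verifier with $K^{o(1)}$ reads, and we determine the whole curve between the two rates.

We borrow several techniques. The backward scan is from Sun et al. (2025). Algorithm 1 combines scaled rejection, as in SpecTr, with the select-then-verify structure of Thomas et al. The use of unexplored subtrees to bound a search, and of stagewise descent to match the bound, follows the work of Addario-Berry and Maillard (2018) on the continuous random energy model. They locate the threshold for efficient optimization. Here the output must be an exact sample, and we find the cost exponent beyond the threshold for each number of batches.

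## 3 Preliminaries

### 3.1 Speculative Decoding with i.i.d. Drafts

We fix the context and omit it. The draft model is $p$, the target is $q$, and the vocabulary $\Omega$ is finite. The *row* of a word $x$ is $q(\cdot\mid x)$. We write $x^t$ for the first $t$ tokens of $x$, and $u\preceq x$ if $u$ is a prefix of $x$. In that case $q(x\mid u)$ is the product of the row entries leading from $u$ to $x$, and $q(x)=q(x\mid\emptyset)$. The same notation applies to other models. Logarithms are natural.

The drafts $X_1,\dots,X_K$ are independent samples of length $L$ from $p$. Their prefixes form the draft tree $T$.

### 3.2 SpecTr-GBV

The benchmark of Lin et al. (2026) and a simple upper estimate for it are

$$
\mathrm{Bound}(K)=\sum_{1\le|x|\le L}q(x)\Big[1-\Big(1-\min\Big\{\tfrac{p(x)}{q(x)},1\Big\}\Big)^K\Big]
\;\le\;
\mathrm{Cap}(K):=\sum_{1\le|x|\le L}\min\{q(x),Kp(x)\}.
$$

An accepted word must be a prefix of the output and of some draft. Hence $\mathrm{Cap}(K)\le L$ bounds the expected acceptance length of every coupling.

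We use $\mathrm{Bound}(K)$ only as a benchmark and rely on none of that paper's proofs. In fact, its Algorithm 1 as printed does not always attain this value. For $L=1$, $K=2$ and $p=q$ uniform on two tokens, it accepts each distinct draft that it tries with probability $2/3$. This gives acceptance probability $7/9$, whereas $\mathrm{Bound}(2)=1$.

### 3.3 Greedy Block Verification

A *tree at $u$* is a finite set of extensions of $u$ that contains $u$ and is closed under taking prefixes of length at least $|u|$.

**Lemma 3.1 (Backward Scan).** *Let $\pi$ be a model and $S$ a tree at $u$. Let $\alpha\ge0$ vanish outside $S$ and satisfy $\sum_y\alpha(xy)\le\alpha(x)\le\pi(x\mid u)$ on $S$. Continue $u$ by sampling from $\pi$. Visit the prefixes of the sample that lie in $S$, longest first, and stop at $x$ with probability*

$$
\frac{\alpha(x)-\sum_y\alpha(xy)}{\pi(x\mid u)-\sum_y\alpha(xy)}\qquad(0/0:=0).
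$$

*Then the scan stops at $x$ with overall probability $\alpha(x)-\sum_y\alpha(xy)$. It stops at $x$ or an extension of $x$ with probability $\alpha(x)$.*

For a draft with law $\nu$, the procedure $\mathrm{GBV}(\nu)$ runs this scan on all words of length at most $L$, with $\pi=\nu$ and $\alpha=\min\{\nu,q\}$. It accepts the word at which the scan stops. Its acceptance length $\tau$ therefore satisfies

$$
\mathbb E[\tau]=\sum_{1\le|x|\le L}\min\{\nu(x),q(x)\}.\tag{1}
$$

After the accepted block, a word $x$ shorter than $L$ is followed by a token $y$ drawn in proportion to $(q(xy)-\nu(xy))_+$. Later tokens come from $q$. The first token after the block is output in the current iteration. The rule for the others is the *distribution modification*.

## 4 Methodology

We first define the read budget. We then give one verifier for arbitrary targets and one tuned to random targets.

### 4.1 Maximum Acceptance Length with a Read Budget

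**Definition 4.1 (Budgeted Verifier).** A verifier knows $p$ and the drafts. It learns about $q$ only by reading rows of words in $T$. It outputs an accepted word in $T$, of length $\tau$, followed by one extra token.

- It is *lossless* if, for every $q$, some randomized rule extends its output to a word $Y$ of length $L+1$ with law $q$. The rule may use the whole history and all of $q$.
- It has *budget $Q$* if, for every $q$, it reads at most $Q$ rows in expectation.
- It uses *$r$ batches* if it requests its rows in at most $r$ sets, each chosen after the earlier ones have been answered. We write $r=\infty$ for no restriction.

The goal is to maximize $\mathbb E[\tau]$, or equivalently the one-iteration block efficiency $1+\mathbb E[\tau]$. The budget counts target rows only. It does not count drafting, the computation of hidden states, or other work.

### 4.2 Checkpoint Verification

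Let $8L\le Q\le KL$, and put $\varepsilon=\sqrt{Q/(KL)}$ and $h=\lceil\varepsilon L\rceil$. The *checkpoints* are the numbers $j_k=2^kh$, $k\ge0$, that are smaller than $L$. A word $x$ is *cut* if $|x|$ is a checkpoint and $p(x)>q(x)$.

Let $\sigma(X)$ be the length of the first cut prefix of a draft $X$, or $L$ if there is none. To *probe* $X$ is to read its first $\sigma(X)$ rows, at cost $\sigma(X)$.

For an integer $M\ge1$, define a model $\nu_M$ by $\nu_M(\emptyset)=1$ and

$$
\nu_M(xy)=
\begin{cases}
(1-\gamma_x)\min\{q(xy),Mp(xy)\}+\gamma_xMp(xy),&\text{if no }u\preceq x\text{ is cut},\\
\nu_M(x)\,p(y\mid x),&\text{otherwise}.
\end{cases}
$$

Here $\gamma_x\in[0,1]$ is chosen so that the children of $x$ sum to $\nu_M(x)$. Appendix A shows that this is possible and that $\nu_M\le Mp$. A probe of $X$ determines $\nu_M(X)/p(X)$.

> **Algorithm 1: Checkpoint Verification**
>
> 1. With probability $1/2$, return $\mathrm{GBV}(p)$ on $X_1$.
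> 2. Otherwise, probe $X_1,X_2,\dots$ until the total cost is at least $Q/4$ or $\lfloor K/2\rfloor$ drafts have been probed. Let $M$ be the number probed.
> 3. Probe $X_{M+1},\dots,X_{2M}$. Mark each such draft $X$ independently with probability $\nu_M(X)/(Mp(X))$.
> 4. Return $\mathrm{GBV}(\nu_M)$ on the first marked draft. If there is none, accept nothing and draw the extra token from $q$.

### 4.3 Staged Verification

**Assumption 4.2 (Independent Rows).** The vocabulary and $p$ are fixed. The rows of $q$ are independent random vectors whose laws are known to the verifier. Let $m(\cdot\mid x)=\mathbb E\,q(\cdot\mid x)$. There are constants $H,I,D\in(0,\infty)$ such that, almost surely over $q$ and an infinite sample $Y\sim q$,

$$
-\tfrac1t\log q(Y^t)\to H,\qquad
\tfrac1t\log\tfrac{q(Y^t)}{m(Y^t)}\to I,\qquad
\tfrac1t\log\tfrac{q(Y^t)}{p(Y^t)}\to D.
$$

We let $K\to\infty$ with $L=\lceil\kappa\log K\rceil$, for a constant $\kappa\ge1/D$.

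For example, the strong law gives these limits if $p$ has the same positive row everywhere and the target rows are i.i.d., non-constant and of positive mean entropy.

The rate $I$ is the part of the divergence that can be learned only by reading. We have $I\le D$, because $Y$ has marginal law $m$ and so $\mathbb E[p(Y^t)/m(Y^t)]\le1$. Put

$$
C=H+D,\qquad \rho=\frac{I}{H+I},\qquad \lambda=\log K.
$$

Fix $a,\delta>0$, and let $n=\lceil a\lambda\rceil$, $\eta=\delta\lambda$ and $\Delta=\lambda-nD$. A word $x$ with $|x|\le n$ is *admissible* if every prefix $x^t$ satisfies

$$
|\log m(x^t)+t(H+I)|\le\eta,\qquad|\log p(x^t)+tC|\le\eta.
$$

It is *typical* if every prefix also satisfies $|\log q(x^t)+tH|\le\eta$. Call these sets $\mathcal A\supseteq\mathcal G$. The set $\mathcal A$ is known without reading any row. For a set $\mathcal S$ of words, let $\mathcal S[u,t]=\{x\in\mathcal S:u\preceq x,\ |x|<t\}$.

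**Filters.** Let $S$ be a tree at $u$ on which $\theta\pi'(x\mid u)\le\pi(x\mid u)$. The *filter from $\pi$ to $\pi'$ on $S$ with rate $\theta$* runs the backward scan with $\alpha(x)=\theta\pi'(x\mid u)$ on $S$. If the scan stops at $x$, the filter returns $xy$, where $y$ is drawn from $\pi'(\cdot\mid x)$ conditioned on $xy\notin S$. If the scan never stops, the filter returns nothing.

The algorithm takes $a<1/D$, a $\delta$ small enough that $\Delta\ge11\eta$, and depths $0=t_0<\dots<t_r=n$. Set

$$
d=\min\Big\{n-1,\Big\lfloor\frac{\Delta-11\eta}{H}\Big\rfloor\Big\},\qquad
\theta(\ell)=e^{-\ell I-4\eta},\qquad
M(\ell)=\Big\lceil\frac{e^{\eta}}{\theta(\ell)}\Big\rceil.
$$

Up to depth $d$, drafts are plentiful and the verifier commits to one path. Beyond depth $d$, it keeps many paths open.

> **Algorithm 2: Staged Verification**
>
> 1. Set $u=\emptyset$. For each $j$ with $t_{j-1}<d$, in order, let $t=\min\{t_j,d\}$ and $\ell=t-t_{j-1}$, and do the following.
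>    - Draw $M(\ell)$ fresh continuations of $u$ to length $t$ from $m$.
>    - Filter each from $m$ to $q$ on $(\mathcal G\cap T)[u,t]$ with rate $\theta(\ell)$.
>    - Replace $u$ by the first word returned. If $u\notin\mathcal G\cap T$, output $u$ and stop.
> 2. Filter each draft through $u$ from $p$ to $m$ on $\mathcal A[u,n]$ with rate $e^{-(n-d)(D-I)-4\eta}$. The first $M(n-d)$ words returned, or all of them if there are fewer, form the *pool* of $u$.
> 3. Filter each pool word from $m$ to $q$ on $\mathcal G[u,n]$ with rate $\theta(n-d)$. Output the first word returned.
>
> If a pass of step 1, or step 3, returns no word, output $u$ followed by a token from $q(\cdot\mid u)$ and stop. The last token of the output is always the extra token.

**Theorem 4.3 (Distribution Preservation).** *Algorithms 1 and 2 are lossless. For Algorithm 2, the output can be extended by sampling from $q$ itself, for every $q$.*

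The proof is in Appendix A.

## 5 Theoretical Analysis

In each setting we first bound the acceptance length of every verifier, and then show that the bound is met.

### 5.1 Arbitrary Targets

**Lemma 5.1 (Worst-Case Upper Bound).** *Let $8L\le Q\le KL$ and $\varepsilon=\sqrt{Q/(KL)}$. Let $p$ be uniform on a vocabulary of size $K^3$. For every lossless verifier with budget $Q$, there is a target $q$ such that*

$$
1+\mathbb E[\tau]\le11\,(\varepsilon+1/L)\,(1+\mathrm{Bound}(K)).
$$

**Theorem 5.2 (Square-Root Law).** *Let $8L\le Q\le KL$ and $\varepsilon=\sqrt{Q/(KL)}$. For all $p$ and $q$, Algorithm 1 reads at most $Q$ rows in expectation and satisfies*

$$
1+\mathbb E[\tau]\ge\tfrac1{258}\,(\varepsilon+1/L)\,(1+\mathrm{Cap}(K)).
$$

*Hence, over all finite vocabularies and all models, the best fraction of $1+\mathrm{Bound}(K)$ that budget $Q$ can guarantee is $\Theta(\sqrt{Q/(KL)}+1/L)$.*

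So when $K$ and $L$ are large, a constant fraction of the benchmark costs $\Omega(KL)$ reads in the worst case. Both results are proved in Appendix B.

### 5.2 Targets with Independent Rows

Expectations now include the randomness of $q$. Let $G_i=\rho+\dots+\rho^i$, with $G_0=0$. For $b>0$, define

$$
a_r(b)=\min\left\{\frac1D,\ \min_{0\le i<r}\frac{G_i+b\,\big(1+G_i+(r-1-i)\rho^i\big)}{I+DG_i}\right\},\qquad
a_\infty(b)=\min\left\{\frac1D,\ \frac{1+b/\rho}{C}\right\}.\tag{2}
$$

**Lemma 5.3 (Upper Bound under a Read Budget).** *Under Assumption 4.2, fix $b>0$ and $r\in\{1,2,\dots,\infty\}$. Every lossless verifier with budget $K^b$ and $r$ batches satisfies*

$$
\mathbb E[\tau]\le(a_r(b)+o(1))\log K.
$$

**Remark 5.4.** Under Assumption 4.2, this bound has the following properties.

- **Few reads.** As $b\to0$, $a_\infty(b)\to1/C$. Thus $K^{o(1)}$ reads cannot beat the cross-entropy rate, wherever they are placed.
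- **Saturation.** We have $\mathbb E\,\mathrm{Bound}(K)=(1/D+o(1))\log K$. The equality $a_r(b)=1/D$ holds exactly when
$$
b\ \ge\ \frac ID\cdot\frac{1-\rho}{1-\rho^{\,r}},\qquad\text{where }\rho^\infty=0.
$$
- **Calibrated drafts.** If $p=m$, then $I=D$ and $a_\infty(b)=\min\{1/D,\,1/C+b/D\}$. The saturation exponent is $1$ for one batch, $C/(C+D)$ for two, and $H/C$ with full adaptivity.

**Theorem 5.5 (Optimal Acceptance Length).** *Under Assumption 4.2, fix $b>0$, $r\in\{1,2,\dots,\infty\}$ and $0<a<a_r(b)$. With suitable parameters and for large $K$, Algorithm 2 can be run with budget $K^b$ and $r$ batches. It accepts $\lceil a\log K\rceil-1$ tokens with probability tending to one. Consequently, over lossless verifiers with budget $K^b$ and $r$ batches,*

$$
\sup\mathbb E[\tau]=(a_r(b)+o(1))\log K,
$$

*whether or not distribution modification is allowed.*

These statements are proved in Appendix C.

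## 6 A Worked Example

Let $p$ be uniform on four tokens. Let each target row be uniform on an independent, uniformly random pair of tokens. Then $H=I=D=\log2$ and $\rho=1/2$. The benchmark is asymptotic to $\log_2K$, and the cross-entropy rate gives half of that. Formula (2) yields the following values.

| Batches | Limit of the optimal $\mathbb E[\tau]/\log_2K$ with $K^b$ reads | Saturation exponent |
|---|---|---|
| $1$ | $\min\{1,\ b\}$ | $1$ |
| $2$ | $\min\{1,\ 2b,\ \tfrac13+b\}$ | $2/3$ |
| $3$ | $\min\{1,\ 3b,\ \tfrac{1+4b}3,\ \tfrac37+b\}$ | $4/7$ |
| $\infty$ | $\min\{1,\ \tfrac12+b\}$ | $1/2$ |

To see where $2/3$ comes from, read the whole tree to depth $t$. This costs about $4^t$ rows and leaves about $K2^{-t}$ drafts of positive target probability. A second batch reads those drafts. The two costs balance at $t=\frac13\log_2K$, and Lemma 5.3 shows that no other placement of two batches has a smaller exponent.

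## 7 Conclusions

For large $K$ and $L$, the order $KL$ of the rows supplied to SpecTr-GBV cannot be reduced in the worst case while keeping a constant fraction of its benchmark. For targets with independent rows and calibrated drafts, a second batch already saves a power of $K$. However, any first-order gain over the cross-entropy rate still costs a power of $K$.

These results concern one iteration and count rows rather than wall-clock time. The constants in the square-root law are not optimized, and the exact trade-off is asymptotic. Neither predicts speedups at small values such as $K=3$.

## References

Addario-Berry, L. and Maillard, P. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.

Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

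Kobus, S. and Gündüz, D. Speculative sampling via exponential races. arXiv:2504.15475, 2025.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. ICML, 2023.

Lin, Y., Sheng, J., Cai, Q., and Zhou, F. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925, 2026.

Pan, T. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

Sun, Z., Suresh, A. T., Ro, J. H., Beirami, A., Jain, H., and Yu, F. SpecTr: Fast speculative decoding via optimal transport. NeurIPS, 2023.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. ICLR, 2025. arXiv:2403.10444.

Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

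Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

## A Proof of Theorem 4.3

**Proof of Lemma 3.1.** We use induction from the longest words of $S$. The scan reaches $x$ exactly when the sample passes through $x$ and the scan has not stopped at a proper extension of $x$. By induction, this has probability $\pi(x\mid u)-\sum_y\alpha(xy)$. Multiplying by the stopping probability gives the first claim. Adding $\sum_y\alpha(xy)$ gives the second. ∎

**GBV is lossless.** Since $\alpha(\emptyset)=1$, the scan always stops. Suppose that $P(x\preceq Y)=q(x)$ for a word with $|x|<L$. Then

$$
P(x\preceq Y,\ \tau\le|x|)=q(x)-\sum_y\alpha(xy)=\sum_y(q(xy)-\nu(xy))_+.
$$

On this event the next token is drawn in proportion to the summands. Hence $P(xy\preceq Y)=\alpha(xy)+(q(xy)-\nu(xy))_+=q(xy)$. Induction gives $Y^L\sim q$, and the last token is drawn from $q$.

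**Algorithm 1.** Write $g=\min\{q,Mp\}$. We claim that

$$
g(x)\le\nu_M(x)\le Mp(x)\quad\text{if no proper prefix of }x\text{ is cut}.\tag{3}
$$

This holds at the root. If it holds at a word $x$ that is not itself cut, then

$$
\sum_yg(xy)\le g(x)\le\nu_M(x)\le\sum_yMp(xy).
$$

So $\gamma_x$ exists, and (3) holds at the children of $x$. Below a cut word the ratio $\nu_M/p$ is constant. Thus $\nu_M\le Mp$ everywhere.

The number $M$ is a stopping time for the sequence of drafts. Given $M$, the drafts in step 3 are therefore i.i.d. from $p$. Each one equals $x$ and is marked with probability $\nu_M(x)/M$. It follows that some draft is marked with probability

$$
1-(1-1/M)^M\ge1-1/e,\tag{4}
$$

and that on this event the first marked draft has law $\nu_M$. Condition on the outcome of the coin in step 1, on $M$, and on whether a draft is marked. In each case the algorithm either runs GBV on a draft with the stated law or samples from $q$. Hence it is lossless.

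**Algorithm 2.** By Lemma 3.1, a filter returns a given word $xy\notin S$ with $x\in S$ with probability $\theta\pi'(xy\mid u)$. This gives the following property.

> **(F)** A filter returns a word with probability exactly $\theta$. Given that it does, the word is a sample from $\pi'$, started at $u$ and run until it first leaves $S$.

For $u\preceq x$ with $\ell=|x|-|u|$, the definitions give

$$
m(x\mid u)=e^{-\ell(H+I)\pm2\eta},\quad p(x\mid u)=e^{-\ell C\pm2\eta}\quad(x\in\mathcal A),\qquad
q(x\mid u)=e^{-\ell H\pm2\eta}\quad(x\in\mathcal G).\tag{5}
$$

Here $\pm2\eta$ denotes a term of absolute value at most $2\eta$. Together with $I\le D$, these estimates show that all three filters satisfy $\theta\pi'\le\pi$ on their trees. The proper prefixes of every returned word lie in $T$, so the output has the required form.

Fix $q$ and condition on the first $d$ tokens of all drafts. This fixes $T$ up to depth $d$. By (F), each pass of step 1 has the following property: extending its result by $q$ gives the same law as extending its starting word by $q$. This also holds for the fallback output.

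The decisions in step 1 do not use draft tokens beyond depth $d$. At step 2, the drafts through $u$ therefore continue independently according to $p$. By (F), given its size, the pool consists of i.i.d. samples from $m$ run until they leave $\mathcal A[u,n]$. This tree contains $\mathcal G[u,n]$, so the pool words are valid inputs for step 3. That step then has the same property as the passes of step 1. Backward induction over the steps shows that the output, extended by $q$, has law $q$. ∎

## B Proof of Theorem 5.2

### B.1 Proof of Lemma 5.1

Let $h=\lceil\varepsilon L\rceil$. If $h=L$, then $\varepsilon+1/L>1$ and $q=p$ suffices. Assume $h<L$.

**The targets.** Split the vocabulary into $K$ classes of equal size. For each first token $v$, independently choose a uniform depth $J_v\in\{1,\dots,h\}$ and an independent uniform class $Z_v$. A word of length $J_v$ that begins with $v$ is a *gate*, and its row is uniform on $Z_v$. All other rows are uniform on $\Omega$.

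Every word with $q(x)>0$ has $p(x)/q(x)\in\{1,1/K\}$. Hence each of these targets satisfies

$$
\mathrm{Bound}(K)\ge(1-1/e)L.
$$

**Finding gates.** The drafts have distinct first tokens, except with probability at most $1/(2K)$. Condition on such drafts. We may assume that the verifier reads rows one at a time, without repetition. Let $R$ be the number of reads.

A draft is *valid* if the token after its gate lies in the chosen class. It is *exposed* once its gate row has been read. Given the history, the gate depth of an unexposed draft is uniform on its unread depths in $\{1,\dots,h\}$. Its class is uniform and independent of that depth.

A read of an unexposed draft that has had at most $h/2$ earlier non-root reads thus exposes it with probability at most $2/h$. At most $2R/h$ drafts receive more than $h/2$ non-root reads. So the expected number of exposed drafts is at most $4\,\mathbb E[R]/h$. Each exposure reveals a valid draft with conditional probability $1/K$.

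**Acceptance.** If $\tau>h$, the chosen draft is valid, since $q(Y)>0$ almost surely. If that draft is unexposed at the time of output, it is valid with conditional probability $1/K$. Averaging over the drafts gives

$$
P(\tau>h)\le\frac1{2K}+\frac{4Q}{hK}+\frac1K\le5.5\,\varepsilon,
$$

where we used $h\ge\varepsilon L$ and $1/K\le\varepsilon^2\le\varepsilon$.

Thus $1+\mathbb E[\tau]\le1+h+5.5\,\varepsilon L\le2+6.5\,\varepsilon L$ on average over the targets, and hence for at least one of them. Dividing by $(1-1/e)L$ proves the lemma. ∎

### B.2 Analysis of Algorithm 1

**Reads.** Step 2 costs at most $Q/4+L$. By Wald's identity its expected cost is $\mathbb E[M]\,\mathbb E[\sigma]$, which is also the expected cost of step 3. Step 1 or step 4 costs at most $L+1$. The expected total is at most $Q/2+3L+1\le Q$.

**Cost and loss of cutting.** Write $U=\mathrm{Cap}(K)$ and

$$
\beta_i=\sum_{|x|=i}\min\{p(x),q(x)\},\qquad B=\sum_{i=1}^L\beta_i.
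$$

The sequence $\beta_i$ is nonincreasing. A draft passes checkpoint $j$ only if $p\le q$ at its prefix of length $j$, which has probability at most $\beta_j$. With $j_{-1}=0$, monotonicity gives $j_k\beta_{j_k}\le2\sum_{j_{k-1}<i\le j_k}\beta_i$. Therefore

$$
\mathbb E[\sigma]\le h+\sum_kj_k\beta_{j_k}\le h+2B.\tag{6}
$$

The cut words of length $j_k$ have total $q$-mass at most $\beta_{j_k}\le B/j_k$. These bounds sum to at most $2B/h$. Let $W$ be the set of words of lengths $1,\dots,L$ with no cut proper prefix. Then

$$
\sum_{x\in W}\min\{q(x),Kp(x)\}\ge U-\frac{2BL}{h}\ge U-\frac{2B}{\varepsilon}.\tag{7}
$$

**Acceptance.** We show that $1+\mathbb E[\tau]\ge\varepsilon(1+U)/256$. If $\varepsilon L<1$, this holds because $\varepsilon(1+U)\le2$. If $B>\varepsilon U/4$, step 1 alone gives $\mathbb E[\tau]\ge B/2\ge\varepsilon U/8$.

In the remaining case, (6) gives $\mathbb E[\sigma]\le2.5\,\varepsilon L$, and the sum in (7) is at least $U/2$. Since $K\ge8$, the event $M<\varepsilon K/20$ forces the first $\lfloor\varepsilon K/20\rfloor$ drafts to have total cost at least $Q/4$. By Markov's inequality, its probability is at most

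$$
\frac{(\varepsilon K/20)(2.5\,\varepsilon L)}{\varepsilon^2KL/4}=\frac12.
$$

Also $\min\{q,Mp\}\ge(M/K)\min\{q,Kp\}$. Combining this with (1), (3) and (4) yields

$$
\mathbb E[\tau]\ge\frac12\cdot\frac12\cdot\Big(1-\frac1e\Big)\cdot\frac{\varepsilon}{20}\cdot\frac U2\ge\frac{\varepsilon U}{256}.
$$

Finally, $1+\mathbb E[\tau]\ge1\ge(1+U)/(2L)$. The two bounds give $(\varepsilon+1/L)(1+U)\le258\,(1+\mathbb E[\tau])$. The last sentence of the theorem follows from Lemma 5.1 and $\mathrm{Bound}(K)\le U$. ∎

## C Proof of Theorem 5.5

We use the notation of Section 4.3, with $n\le L$. For any lossless verifier, $(q,Y^n)$ has the joint law described in Assumption 4.2. Almost sure convergence implies that the three deviations defining typicality are $o(n)$ uniformly over $t\le n$. Hence, for fixed $a$ and $\delta$,

$$
P(Y^n\in\mathcal G)\to1.\tag{8}
$$

For $0\le s\le t\le n$, define

$$
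c(s,t)=\min\big\{(n-s)I,\ (t-s)I+(tH-\Delta)_+\big\}.
$$

The next two lemmas identify $c(s,t)$ as the logarithmic cost of advancing from depth $s$ to depth $t$ in one batch.

### C.1 Reads That Are Necessary

**Lemma C.1.** *Let $a<1/D$, and consider a lossless verifier with budget $Q$. If it uses $r<\infty$ batches, then for any integers $0=t_0\le\dots\le t_r\le n$,*

$$
P(\tau\ge n)\le o(1)+e^{8\eta}\Big(Q\sum_{j=1}^re^{-c(t_{j-1},t_j)}+e^{-(n-t_r)I}\Big).\tag{9}
$$

*With any number of batches, for every integer $0\le t\le n$,*

$$
P(\tau\ge n)\le o(1)+(Q+1)\,e^{8\eta-c(t,t)}.\tag{10}
$$

*The $o(1)$ terms do not depend on the verifier.*

*Proof.* **Drafts through a word.** For a word $v$ of length $t\le n$, let $N(v)$ count the drafts whose prefix of length $n$ is admissible and extends $v$. This is zero unless $v\in\mathcal A$.

An admissible word $x$ of length $n$ has $p(x)\le m(x)e^{-n(D-I)+2\eta}$. So $N(v)$ is binomial with mean at most $e^{3\eta}\Lambda_t$, where $\Lambda_t=e^{\lambda-n(D-I)-t(H+I)}$. Apply the Chernoff bound $P(N\ge z)\le(e\,\mathbb E[N]/z)^z$ to each of the $K^{O(1)}$ words of length at most $n$. With probability $1-o(1)$,

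$$
N(v)\le e^{4\eta}\max\{1,\Lambda_{|v|}\}\quad\text{for all }v.\tag{11}
$$

Condition on drafts that satisfy (11). They are independent of $q$.

**Promising words.** Let $s\le t=|v|$. Call $v$ *$s$-promising* if some admissible $x\in T$ of length $n$ extends $v$, and

$$
\frac{q(v\mid v^s)}{m(v\mid v^s)}\ge e^{(t-s)I-4\eta},\qquad
\frac{q(x\mid v^s)}{m(x\mid v^s)}\ge e^{(n-s)I-4\eta}.
$$

If $\tau\ge n$ and $Y^n\in\mathcal G$, then (5) shows that $Y^t$ is $s$-promising for all $s\le t\le n$.

Whether $v$ is $s$-promising depends only on the rows at $v^s$ and its extensions. By independence of the rows, both ratios have mean one. Markov's inequality bounds the probability that $v$ is $s$-promising by $e^{4\eta-(t-s)I}$, and also by

$$
N(v)\,e^{4\eta-(n-s)I}\le e^{8\eta}\max\big\{e^{-(n-s)I},\ e^{-(t-s)I-(tH-\Delta)}\big\}.
$$

Using the first bound when $tH\le\Delta$ and the second otherwise, we obtain

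$$
P(v\text{ is }s\text{-promising})\le e^{8\eta-c(s,t)}.\tag{12}
$$

Given the drafts, the verifier's coins and the rows read so far, the unread rows keep their original independent laws. Thus (12) also holds conditionally, as long as no row at or below $v^s$ has been read.

**Finitely many batches.** For $1\le j\le r$, let $V_j$ be the set of words of length $t_j$ that are prefixes of a word requested in batches $1,\dots,j$. Let $V_0=\emptyset$ and $t_{r+1}=n$. Let $V_{r+1}$ consist of the length-$n$ prefix of the accepted word, or be empty if $\tau<n$. Each $V_j$ is determined by the drafts, the coins and the answers to the first $j-1$ batches.

Suppose that $\tau\ge n$ and $Y^n\in\mathcal G$. Since $Y^{t_0}\notin V_0$ and $Y^n\in V_{r+1}$, some $j$ has $Y^{t_j}\in V_j$ and $Y^{t_{j-1}}\notin V_{j-1}$. So $V_j$ contains a $t_{j-1}$-promising word $v$ with $v^{t_{j-1}}\notin V_{j-1}$.

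The condition $v^{t_{j-1}}\notin V_{j-1}$ says that the first $j-1$ batches read nothing at or below $v^{t_{j-1}}$. Hence (12) applies conditionally to every $v\in V_j$ that satisfies it. For $j\le r$, the size of $V_j$ is at most the number of reads, and $|V_{r+1}|\le1$. Also $c(t_r,n)=(n-t_r)I$. A union bound, averaged over the drafts and combined with (8), gives (9).

**Any number of batches.** List the requests one at a time, and treat the accepted word as a final request. Whenever a request extends a length-$t$ word $v$ that no earlier request extended, all rows at or below $v$ are unread. So (12) applies with $s=t$. The expected number of such words is at most $Q+1$, and $Y^t$ is among them if $\tau\ge n$. This gives (10). ∎

### C.2 Reads That Are Sufficient

**Lemma C.2.** *Fix $a<1/D$, a finite $r$, and $\delta<(1-aD)/11$. Algorithm 2 has $P(\tau=n-1)\to1$. For large $K$ it can be run in $r$ batches so that, for every $q$, batch $j$ reads at most $e^{c(t_{j-1},t_j)+22\eta}$ rows in expectation.*

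*Proof.* **Acceptance.** The choice of $d$ gives

$$
\lambda-dC-(n-d)D=\Delta-dH\ge11\eta.
$$

The expected number of drafts through an admissible word of length $d$ is thus at least $e^{\lambda-dC-\eta}\ge e^{10\eta}$. By Chernoff and union bounds, with probability $1-o(1)$ every such word lies on at least $\frac12e^{\lambda-dC-\eta}$ drafts. Call this event $E$. It depends only on the first $d$ tokens of the drafts.

On $E$, if step 2 is reached, the number of words it returns is conditionally binomial with mean at least

$$
\tfrac12e^{\lambda-dC-(n-d)(D-I)-5\eta}\ge\tfrac12e^{(n-d)I+6\eta}.
$$

For large $K$ this exceeds $2M(n-d)$, so the pool is full except with probability $o(1)$. By (F), a pass of step 1, or step 3 with a full pool, returns nothing with probability at most $\exp(-e^\eta)$.

Outside these failures, an output shorter than $n$ is either atypical, or has length at most $d$ and lies outside $T$. The output is a prefix of $Y$. If $Y^n\in\mathcal G$ and $E$ holds, then it is typical and $Y^d\in T$, so neither case occurs. By (8), the output has length $n$ with probability tending to one.

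**Scheduling the reads.** Step 2 reads no target row. We can therefore compute in advance the pools of all words of length $d$ in $\mathcal A\cap T$. A filter to $q$ needs only the rows at those prefixes of its input that lie in its tree, together with the rows above $u$, which have already been read.

Consider batch $j$, and write $s=t_{j-1}$ and $t=t_j$.

*Case $s<d$.* Read all prefixes in $T$ of the $M(\min\{t,d\}-s)$ continuations drawn in step 1. If $t>d$, also take each continuation that ends in $\mathcal A\cap T$, and read the proper prefixes of its pool words whose lengths lie in $[d,t)$.

These prefixes are admissible. By (5), one pool has at most $\min\{M(n-d),\,e^{(t-d)(H+I)+2\eta}\}$ of them at each length.

*Case $s\ge d$.* The word $u$ of length $d$ is now fixed. Read its row. For each pool word that has a typical prefix of length $s$, read its proper prefixes with lengths in $[s,t)$. By induction, the earlier batches have read all typical proper prefixes of pool words of length less than $s$. Those rows determine which pool words qualify.

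By (5), $u$ has at most $e^{(s-d)H+2\eta}$ typical extensions of length $s$. Each has at most $e^{(t-s)(H+I)+2\eta}$ admissible extensions of any given length up to $t$. So the batch reads at most $1+n\,e^{(t-s)I+(t-d)H+4\eta}$ rows.

Moreover, by (F) and (5), a pool word qualifies with probability at most

$$
\sum_{x\in\mathcal G,\ u\preceq x,\ |x|=s}m(x\mid u)\le e^{-(s-d)I+4\eta}.
$$

So the expected number of reads is also at most $1+2n\,e^{(n-s)I+9\eta}$.

In both cases the expected number of reads is at most

$$
O(n)\exp\Big(\min\{(n-s)I,\ (t-s)I+(t-d)_+H\}+10\eta\Big).
$$

The definition of $d$ gives $(t-d)_+H\le(tH-\Delta)_++11\eta+H$, and the lemma follows. ∎

### C.3 Choosing the Depths

Let $0<a<1/D$ and $\bar\Delta=1-aD$. If $s=z\lambda+O(1)$ and $t=z'\lambda+O(1)$, then $c(s,t)=\lambda\,\bar c(z,z')+O(1)$, where

$$
\bar c(z,z')=\min\{(a-z)I,\ (z'-z)I+(z'H-\bar\Delta)_+\}.
$$

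**Lemma C.3.** *For $b>0$, let $z_0=0$ and let $z_j$ be the unique solution of*

$$
(z_j-z_{j-1})I+(z_jH-\bar\Delta)_+=b.
$$

*The sequence $z_j$ is increasing. For finite $r$, the number $(a-z_{r-1})I-b$ has the same sign as $a-a_r(b)$.*

*Proof.* Put $\omega_j=Iz_j$. The equation says that $\omega_j=\min\{f_1(\omega_{j-1}),f_2(\omega_{j-1})\}$, where

$$
f_1(\omega)=\omega+b,\qquad f_2(\omega)=\rho(\omega+b+\bar\Delta).
$$

Both maps are increasing and positive at zero, so $\omega_j$ increases. Monotonicity also gives $\omega_{r-1}\le f_2^{\,i}(f_1^{\,r-1-i}(0))$ for each $0\le i<r$.

Since $f_1-f_2$ is increasing, the recursion uses $f_1$ for some initial steps and $f_2$ thereafter. So equality holds for some $i$, and

$$
\omega_{r-1}=\min_{0\le i<r}\big[(r-1-i)\rho^ib+(b+\bar\Delta)G_i\big].
$$

Substituting $\bar\Delta=1-aD$ gives

$$
(a-z_{r-1})I-b=\max_{0\le i<r}\Big[a(I+DG_i)-G_i-b\big(1+G_i+(r-1-i)\rho^i\big)\Big].
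$$

Since $a<1/D$, comparison with (2) proves the claim. ∎

For $r=\infty$ we use the identity

$$
(1-\rho)(a-z)I+\rho(zH-\bar\Delta)=\rho(aC-1).
$$

It implies that, for $0\le z\le a$,

$$
\bar c(z,z)\le\rho(aC-1)_+.\tag{13}
$$

If $a\ge1/C$, equality holds at $z^*=(aI+\bar\Delta)/(H+I)\in[0,a]$.

### C.4 Completing the Proofs

**Proof of Lemma 5.3.** We have $\mathbb E[\tau]\le n+L\,P(\tau\ge n)$ and $L=O(\lambda)$. It is therefore enough to show that $P(\tau\ge n)\to0$ for all $a$ slightly larger than $a_r(b)$.

First suppose that $a_r(b)=1/D$, so that $a>1/D$. If $n>L$ there is nothing to prove. Otherwise the typical words of length $n$ have total $p$-mass at most $e^{-nD+2\eta}$. By (8), $P(\tau\ge n)\le o(1)+Ke^{-nD+2\eta}$, which tends to zero for small $\delta$.

Now let $a_r(b)<a<1/D$, with $r$ finite. By continuity, choose $b'>b$ with $a_r(b')<a$, and apply Lemma C.3 to $b'$. Then $(a-z_{r-1})I>b'$. It follows that $z_r<a$ and that $\bar c(z_{j-1},z_j)=b'$ for all $j\le r$. With $t_j=\lfloor z_j\lambda\rfloor$, inequality (9) becomes

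$$
P(\tau\ge n)\le o(1)+O\big(K^{b-b'+8\delta}\big)+O\big(K^{8\delta-(a-z_r)I}\big).
$$

This tends to zero for small $\delta$.

Finally, let $a_\infty(b)<a<1/D$. Then $b<\rho(aC-1)$. Inequality (10) at $t=\lfloor z^*\lambda\rfloor$ gives $P(\tau\ge n)\le o(1)+O(K^{b-\rho(aC-1)+8\delta})$, which again tends to zero for small $\delta$. ∎

**Proof of Theorem 5.5.** Let $r$ be finite and $a<a_r(b)$. Choose $0<b'<b$ with $a<a_r(b')$, and apply Lemma C.3 to $b'$. Take $t_j=\lfloor\min\{z_j,a\}\lambda\rfloor$ for $j<r$ and $t_r=n$, dropping repeated depths.

Every batch then has $c(t_{j-1},t_j)\le b'\lambda+O(1)$. For $j<r$ this follows from the equation for $z_j$, and for $j=r$ from $(a-z_{r-1})I<b'$. Choose $\delta$ with $22\delta<b-b'$ and $11\delta<\bar\Delta$. Lemma C.2 gives the claimed budget and acceptance length.

For $r=\infty$, the condition $a<a_\infty(b)$ gives $\rho(aC-1)_+<b$. Use $r'$ equally spaced depths, rounded to integers. Since $\bar c(z,z')=(z'-z)I+\bar c(z',z')$, inequality (13) bounds the exponent of each batch by $aI/r'+\rho(aC-1)_+$. This is less than $b$ for a large constant $r'$, and Lemma C.2 applies with small $\delta$.

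Letting $a$ increase to $a_r(b)$ and using Lemma 5.3 gives the formula for the supremum. By Theorem 4.3, Algorithm 2 needs no distribution modification. ∎

**Proof of Remark 5.4.** Almost surely, $\log(q(Y^t)/p(Y^t))=tD+o(\lambda)$ uniformly over $t\le L$. For $z\in[0,1]$ we have $1-e^{-Kz}\le1-(1-z)^K\le Kz$. So, for each fixed $\xi>0$, the bracket in the definition of $\mathrm{Bound}(K)$, evaluated at $Y^t$, tends uniformly to one for $t\le(1-\xi)\lambda/D$. It tends uniformly to zero for $(1+\xi)\lambda/D\le t\le L$. Bounded convergence gives $\mathbb E\,\mathrm{Bound}(K)/\lambda\to1/D$.

The $i$-th fraction in (2) is at least $1/D$ exactly when $b(1+G_i+(r-1-i)\rho^i)\ge I/D$. The factor multiplying $b$ is smallest at $i=r-1$, where it equals $(1-\rho^r)/(1-\rho)$. The case $r=\infty$ and the remaining statements follow by substitution in (2). ∎
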